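# Integral routing within a logarithm of the number of sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, in an undirected graph, a fractional multicommodity flow with $k$ sources and integral demands can be replaced by an integral one, increasing the load of each edge by at most a constant factor and an additive $O(\log 2k)$. The number of sinks, the demands and the size of the graph are unrestricted. Hence, for integral capacities, the cut condition guarantees an integral routing with congestion $O(\log 2k)$, which is best possible. The proof is existential.

*Keywords:* Sparsest cut; Number of sources; Integer flow-cut gap; Unsplittable flow

## 1. Introduction

A sparse cut is the basic obstruction to routing demands through a network.

**Problem 1.1** (*Integer flow-cut gap for $k$ sources*). Let $G=(V,E)$ be an undirected graph with integral capacities $c_e\ge 1$. We are given pairs $(s_1,t_1),\dots,(s_l,t_l)$ with integral demands $d_i\ge1$, and a set $S$ of $k$ *sources* containing every $s_i$. A *fractional routing* puts weights of total $d_i$ on the $s_i$–$t_i$ paths, for each $i$. It is *integral* if the weights are integers. The *load* of an edge is the total weight of the paths through it, and the *congestion* is the largest ratio of load to capacity. The *cut condition* says that no cut has less capacity than the demand it separates. Determine the least $\rho(k)$ such that the cut condition always guarantees an integral routing with congestion at most $\rho(k)$.

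For cuts and for fractional routings, the relevant parameter is $k$ rather than $l$ or $|V|$. Hong and Choi [10] compute a sparsest cut, and so decide the cut condition, in $2^{O(k)}$ times polynomial time. Günlük [9] proved that the cut condition gives a fractional routing with congestion $O(\log 2k)$. In this paper we show that integrality costs only a constant factor more. Logarithms are to base 2.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Suppose that integral demands with $k$ sources in an undirected graph have a fractional routing with loads $f(e)$. Then they have an integral routing in which every edge $e$ has load at most $C\,(f(e)+\log 2k)$.*

**Corollary 1.3.** $\rho(k)=\Theta(\log 2k)$.

**Corollary 1.4.** *Suppose that real demands $d_i\le D$ with $k$ sources in an undirected graph have a fractional routing with loads $f(e)$. Then each demand can be sent along a single path so that every edge $e$ has load $O(f(e)+D\log 2k)$.*

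**Example 1.5** (*Indivisible service in a $k$-server net*). Hong and Choi measure the vulnerability of a network with $k$ servers by the largest utility that an attacker can disconnect per unit of cost. Read costs as capacities, and utilities as sizes of streams that cannot be split. Suppose that the vulnerability is at most 1 and that no stream exceeds the smallest capacity. By Günlük's theorem and Corollary 1.4, all streams can then be carried at once with congestion $O(\log 2k)$, however many users there are.

Approximate max-flow min-cut theorems go back to Leighton and Rao [13], and the fractional bound $O(\log l)$ is due to [3,14]. Chekuri, Shepherd and Weibel [4] studied the integer gap and conjectured that it is quantitatively tied to the fractional one. Corollary 1.3 shows that the two have the same order over the instances with $k$ sources.

Two elementary roundings are known. Treating each source separately adds $k$ to the load, while randomized rounding [16] gives load $O(f(e)+\log|V|)$. To our knowledge, the best previous bounds on $\rho(k)$ were higher powers of $\log k$; see [4] for background. For one source, Dinitz, Garg and Goemans [7] proved Corollary 1.4 with the sharp bound $f(e)+D$.

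The closest work to our proof is that of Chuzhoy [5], who shrinks a network by contracting clusters that can route whatever enters them. Her bounds depend on the total capacity at the terminals, which is unbounded here. We follow that plan, and use her routing theorem from [6]. Section 2 constructs clusters whose routing cost depends only on $k$. The contracted graph may still be arbitrarily large, but it satisfies an isoperimetric inequality. Section 3 uses this inequality to remove the dependence on $|V|$ from Karger's method of counting and sampling cuts [11]. A related way of counting minimal cutsets appears in percolation theory [8]. Section 4 combines the two parts, using a reduction from [4].

## 2. Routability of clusters

In Sections 2 and 3 all edges have capacity 1, and parallel edges are allowed. We first list three known facts.

**Lemma 2.1.**

(a) *If $q$ single-commodity flows with integral supplies and demands have total congestion $a$, then they can be made integral with total congestion at most $a+q$.*

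(b) [16] *If integral demands have a fractional routing with congestion $a$ in a graph with $N$ edges, then they have an integral routing with congestion $O(a+\log 2N)$.*

(c) [6] *There is an absolute integer $\kappa\ge1$ such that the following holds. Let $P$ be a set of $b\ge2$ vertices of degree one in a graph where every cut $(Z;V\setminus Z)$ has at least $\frac13\min\{|P\cap Z|,|P\setminus Z|\}$ edges. Then $P$ has a subset of size at least $b/(\kappa\log^\kappa 2b)$ on which every matching has an integral routing with congestion at most $\kappa$.*

Part (a) is the integrality of network flows. Part (c) is Chuzhoy's theorem on routing with grouping, with one terminal taken from each group.

Let $K=2^L$, where the integer $L$ exceeds a sufficiently large absolute constant. Put $p=8\kappa+5$ and $w^*=K^L$, and define

$$F(x)=x^p\quad(0\le x\le w^*),\qquad F(x)=x^p\,(x/w^*)^{\log x}\quad(x>w^*).$$

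Note that $F(x)/x^p$ is nondecreasing.

In this section $G$ is connected, $T\subseteq V$ is a nonempty set of *terminals*, and all other vertices have degree at most 3. All vertex sets considered are subsets of $V\setminus T$. The edges leaving a set $Y$ are its *ports*, and $\partial Y$ is their number. Anything placed at a port is located at the end of that port in $Y$.

The *content* of $Y$ is

$$h(Y)=\min\Big\{\sum_j F(\partial Z_j):\ Y\subseteq\bigcup_j Z_j\Big\}.$$

It is monotone and subadditive, and $h(Y)\le F(\partial Y)$.

Among the covers attaining $h(V\setminus T)$, take one with $\sum_j|Z_j|$ least, and call its nonempty members *clusters*. The clusters are disjoint. Indeed, $\partial(A\setminus A')+\partial(A'\setminus A)\le\partial A+\partial A'$, so one of two overlapping members could be shrunk at no cost. By optimality, every cluster $X$ and every union $Y$ of clusters satisfy

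$$h(X)=F(\partial X),\qquad \sum_{X\subseteq Y}\partial X\le\sum_{X\subseteq Y}F(\partial X)\le F(\partial Y). \tag{1}$$

We will show that, for $K$ commodities, a cluster can do the work of a single vertex at an additive cost of $O(L)$.

For $Z\subseteq Y$, write $\partial Z=\mathrm{in}(Z)+\mathrm{out}(Z)$, where $\mathrm{in}(Z)$ counts the edges between $Z$ and $Y\setminus Z$, and $\mathrm{out}(Z)$ counts the ports of $Y$ at $Z$. Call $Y$ *well-linked* if

$$\mathrm{in}(Z)\ge\tfrac13\min\{\mathrm{out}(Z),\mathrm{out}(Y\setminus Z)\}\quad\text{for all }Z\subseteq Y. \tag{2}$$

Then $G[Y]$ is connected. Moreover, by the max-flow min-cut theorem, balanced supplies and demands of at most $a$ per port can be met by a single-commodity flow in $G[Y]$ with congestion $3a$.

**Lemma 2.2.** *Let $g(x)/x^2$ be positive and nondecreasing for $x>0$. If $g(\partial Z)+g(\partial(Y\setminus Z))\ge g(\partial Y)$ whenever $\emptyset\ne Z\subsetneq Y$, then $Y$ is well-linked.*

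**Proof.** Suppose that $x=\mathrm{out}(Z)\le y=\mathrm{out}(Y\setminus Z)$ and $z=\mathrm{in}(Z)<x/3$. Then

$$(x+z)^2+(y+z)^2<x^2+y^2+\tfrac43xy+\tfrac29xy<(x+y)^2 .$$

Since $g(u)\le g(x+y)\,u^2/(x+y)^2$ for $u\le x+y$, this contradicts the hypothesis. □

For real $w\ge1$, a *$w$-block* is a well-linked set $Y$ with $h(Y)\ge F(w)$. Every set containing a $w$-block has at least $w$ ports. By (1) and Lemma 2.2, each cluster $X$ is a $\partial X$-block.

**Lemma 2.3.** *Let $Y$ be well-linked with $\partial Y\ge b\ge2$, and let $m$ tokens lie at its ports, at most $a$ at each. Then any pairing of the tokens has an integral routing in $G[Y]$ with congestion $O(1+a+m\log^\kappa(2b)/b)$.*

**Proof.** Turn $\lceil b\rceil$ ports into pendant edges and apply Lemma 2.1(c). This selects $b'=\Omega(b/\log^\kappa 2b)$ ports. By (2), one integral flow of congestion $O(a+\lceil m/b'\rceil)$ moves the tokens to these ports, at most $\lceil m/b'\rceil$ to each. The pairs still to be joined split into at most $2\lceil m/b'\rceil$ matchings, and each is routed with congestion $\kappa$. □

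**Lemma 2.4.** *Let $Y$ be a $w$-block. Consider demands between its ports, and let $D_e$ be the total demand with an end at port $e$. If $D_e\le a$ for all $e$ and $\sum_eD_e\le aw$, then the demands have a fractional routing in $G[Y]$ with congestion $105a$.*

**Proof.** Give the edges of $G[Y]$ nonnegative lengths of total 1. By LP duality, it suffices to show that the sum of demand times distance is at most $105a$. Let $N(v,s)$ be the set of vertices within distance $s$ of $v$, and put $R=102/w$.

We claim that some ball $N(v,R)$ holds more than half of the ports. Suppose not. Then (2) gives $\partial Z\le4\,\mathrm{in}(Z)$ for every ball $Z$ of radius at most $R$. Define

$$\nu(v,s)=\frac1{|Y|}+\int_0^s\mathrm{in}(N(v,x))\,dx\le2,\qquad R_j=3^{-j}R .$$

For each $v$ there are $j\ge1$ and $s\in[2R_j,3R_j]$ with

$$\mathrm{in}(N(v,s))^2\le\frac{w^2}{64}\,\nu(v,R_j). \tag{3}$$

Otherwise $\nu_j=\nu(v,R_j)$ would satisfy $\nu_{j-1}\ge R_jw\sqrt{\nu_j}/8$, and hence $\nu_j\le9^j\nu_{j-1}^2/162$, for all $j\ge1$. Induction would give $\nu_j\le2\cdot9^{-j}$, contrary to $\nu_j\ge1/|Y|$.

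Call $N(v,R_j)$ and $N(v,s)$ in (3) the inner and outer balls of $v$. Select disjoint inner balls greedily, in order of nonincreasing radius. Every inner ball meets a selected one of at least its own radius, so the selected outer balls cover $Y$. Each edge meets at most two selected inner balls, so their values of $\nu$ sum to at most 3. By (3), the selected outer balls $Z$ satisfy $\sum(\partial Z)^2\le\frac34w^2$. Hence $\sum F(\partial Z)<F(w)$, which contradicts $h(Y)\ge F(w)$. This proves the claim.

Take $v$ as in the claim. For $s\ge R$, at most $3\,\mathrm{in}(N(v,s))$ ports lie outside $N(v,s)$. Integration gives $\sum_e\max\{\mathrm{dist}(v,e)-R,0\}\le3$, the sum being over all ports. Thus the sum of demand times distance is at most

$$\sum_eD_e\,\mathrm{dist}(v,e)\le awR+3a=105a.\qquad\square$$

The next lemma finds smaller blocks among which a block can divide its work. For $w>L$, let $t=\lceil\sqrt L\rceil$ if $w\le2w^*$, and $t=2$ otherwise. Put $r=4t$ and $B=w\log^\kappa 2w$. Then

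$$F(w)\ge40\,t^4\log^{2\kappa}(2w)\,F(w/t). \tag{4}$$

In the first case this holds because $F(w)/F(w/t)\ge t^p$ and $\log 2w\le2t^4$. In the second it holds because $F(w)/F(w/2)\ge w$.

**Lemma 2.5.** *Let $Y$ be a $w$-block with $w>L$ and $\partial Y<B$. Then there is a multiset $M$ of $r$ subsets of $Y$, each a $(w/t)$-block, such that:*

(i) *distinct members of $M$ are disjoint, and a member $Z$ is repeated only if $\partial Z\ge B$;*

(ii) *a flow in $G[Y]$ of congestion at most 3 sends, for each occurrence of $Z$ in $M$, $w/(8r)$ units from the ports of $Y$ to the ports of $Z$. In total, at most one unit starts at each port of $Y$, and at most one ends at each port of $Z$.*

**Proof.** Put $w'=w/t>3$, $\theta=F(w')/w'^2$ and $\delta=w'/32=w/(8r)$. A *piece* is an inclusion-minimal nonempty set $Z\subseteq Y$ with $h(Z)\ge\theta(\partial Z)^2$.

Since $h(Z)\le F(\partial Z)$, a piece has $\partial Z\ge w'$, and so $h(Z)\ge F(w')$. Minimality and subadditivity give the hypothesis of Lemma 2.2 with $g(x)=\theta x^2$. Thus every piece is a $w'$-block. A piece is not a single vertex, and separating one vertex from it gives

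$$h(Z)\le\theta\big((\partial Z+3)^2+9\big)\le5\theta(\partial Z)^2. \tag{5}$$

Fix a maximal family of disjoint pieces, and call a member $Z$ *large* if $\partial Z\ge B$. Contract each member to a node, and contract $V\setminus Y$ to a root. For a multiset $M$ of members, let $M(A)$ count its elements in the node set $A$. Call $M$ *feasible* if it repeats only large pieces and $\partial A\ge\delta M(A)$ for every $A$ that avoids the root.

If $M$ is feasible, the root can send $\delta$ units to each element of $M$ with congestion 1. By (2), the flow passing through a contracted piece can be reconnected inside it with congestion 3. So it suffices to find a feasible $M$ with $r$ elements.

Suppose that there is none, and take a maximal feasible $M$, so that $|M|<r$. Each member of the family that is large or is not in $M$ then lies in a root-avoiding set $A$ with $\partial A<\delta(M(A)+1)$. Choose a minimal collection $A_1,\dots,A_q$ of such sets covering these members. Let $A_i^\circ$ be the part of $A_i$ that lies in no other set of the collection. It contains a piece, so $\partial A_i^\circ\ge w'$. Let $U_j$ be the set of nodes covered at least $j$ times. We have

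$$\sum_{j\ge1}\partial U_j\le\sum_i\partial A_i,\qquad \sum_i\partial A_i^\circ+\sum_{j\ge3}\partial U_j\le\sum_i\partial A_i. \tag{6}$$

To see this, consider an edge whose ends are covered $x$ and $y$ times. It contributes at least $|x-y|$ to each right side. It contributes at most $|x-y|$ to each left side, unless it joins two different sets $A_i^\circ$. In that case it contributes 2 on the right and at most 2 on the left.

Now $\sum_i\partial A_i\le q\delta+\delta\sum_jM(U_j)$, while $\partial U_j\ge\delta M(U_j)$. The second inequality of (6) gives $qw'\le q\delta+2r\delta$, whence $q\le r$. The first then gives $\partial U_1\le q\delta+r\delta\le w/4$.

Remove from $Y$ the set $U_1$ and the members of $M$ that are not large, and call the rest $Y'$. Then $\partial Y'\le(r+1)B$. Also $Y'$ misses the whole family, so it contains no piece, and hence $h(Y')\le\theta(\partial Y')^2$. By subadditivity, (5) and $r\ge8$,

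$$F(w)\le F(w/4)+\big(5r+(r+1)^2\big)\theta B^2\le\tfrac1{16}F(w)+32\,t^4\log^{2\kappa}(2w)\,F(w/t).$$

This contradicts (4). □

**Proposition 2.6.** *Let tokens lie at the ports of a cluster $X$, at most $a$ at each, where $1\le a\le L^2$. Suppose that they have at most $K$ colours, and that each colour has equally many positive and negative tokens. Then the positive tokens can be matched to the negative tokens of the same colour by paths in $G[X]$ with congestion $O(a+L)$.*

**Proof.** Let there be $m$ tokens. Divide each colour into as few *bundles* as possible, each having at most $u=2\lceil m/K\rceil$ tokens and equally many of each sign. The number $n$ of bundles is at most $\min\{m,2K\}$, and $nu\le8m$.

We proceed recursively. A call receives a $w$-block $Y$, a parameter $\lambda$, and $n$ bundles with $nu\le\lambda w$. Their tokens lie at the ports of $Y$, at most $\lambda+1$ at each. The first call has $Y=X$, $w=\partial X$ and $\lambda=8a$.

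In three cases we pair the positive and negative tokens of each bundle and finish at once, with congestion $O(\lambda+L)$.

1. If $n\le L$, route the pairs by Lemma 2.4, and round by Lemma 2.1(a) with one flow per bundle.
2. If $w\le L$, assign the pairs evenly to $\lceil w\rceil$ ports, and send both tokens of each pair to its port. Use Lemma 2.4, and round with one flow per chosen port.
3. If $w>L$ and either $\partial Y\ge B$ or $\lambda\le\log^{-\kappa}2w$, use Lemma 2.3 with $b=B$ or $b=w$, respectively.

Otherwise apply Lemma 2.5, and distribute the bundles evenly over the $r$ elements of $M$. Since $n>L\ge r$, each element receives at most $2n/r$ bundles, and

$$(2n/r)\,u\le2\lambda w/r=(\lambda/2)(w/t).$$

We move the tokens assigned to each member $Z$ fractionally, in three steps. First, Lemma 2.4 takes them to the ports where the flow of Lemma 2.5(ii) to $Z$ starts. Next they follow that flow, scaled by at most $16\lambda$. Finally, (2) spreads them over the ports of $Z$, in integral numbers that are as equal as possible. Over all members, the congestion is $O(\lambda+1)$.

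This movement consists of at most $r$ single-commodity flows, so rounding adds at most $r$. After rounding, every token assigned to $Z$ still arrives at a port of $Z$.

In a member with $\partial Z\ge B$, Lemma 2.3 finishes the routing with congestion $O(\lambda+1)$. Every other member occurs once in $M$, and we call the procedure on it with parameters $w/t$ and $\lambda/2$.

The calls whose blocks contain a given edge form a chain. Along it $\lambda$ halves, so the terms $O(\lambda)$ sum to $O(a)$. The number of bundles at least halves, so the chain has $O(L)$ calls. Each call with $w>2w^*$ has $r=8$. A call with $w\le2w^*$ has $r=O(\sqrt L)$, and by case 3 it continues the recursion only if $\lambda>(L^2+2)^{-\kappa}$. Since $\lambda\le8L^2$, there are $O(\log L)$ such calls. The total congestion is therefore $O(a+L+\sqrt L\log L)=O(a+L)$. □

## 3. Rounding in graphs with large boundaries

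In this section we round routings in graphs that satisfy the inequality in (1). Each commodity gets an auxiliary graph whose edges are short paths, and we sample these paths independently. To preserve all cuts of the auxiliary graph by the local lemma, we need a count of cuts that does not involve its size.

A *bond* is a cut whose two sides are connected. In a weighted graph, $x(U)$ denotes the weight of the edges leaving $U$. Put $\alpha=2p+5$.

**Lemma 3.1.** *Let $J$ be a graph with edge weights at least $K^{-\alpha}$ and with a nonempty set of at most $K$ terminals. Suppose that every cut has weight at least $L$, and that $|U|\le F(K^\alpha x(U))$ for every terminal-free node set $U$. Then, for $W\ge L$, each edge lies in $e^{O(W)}$ bonds of weight at most $W$.*

**Proof.** Start with the partition of the nodes into singleton *groups*. In each round, every *active* group independently picks an edge leaving it, with probability proportional to weight, and the groups are merged along all picked edges.

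In the first phase the active groups are the terminal-free ones. In its round $j=0,1,\dots$, each of them has at least $2^j$ nodes. When none remains, the second phase begins. There all groups are active until only one is left, which takes at most $L$ rounds.

For $j\ge j_0=2\alpha pL$ we have $F(K^\alpha j^4)<2^j$. If $K^\alpha j^4\le w^*$, this reads $\alpha pL+4p\log j<j$. Otherwise $K^\alpha j^4\le j^8$, and $\log F(j^8)=O(\log^2j)$. Call the rounds $j\ge j_0$ of the first phase *late*. An active group $U$ in late round $j$ thus has $x(U)>j^4$. Only $O(L)$ rounds are not late.

A bond is *found* if one of its sides is an active group in some round. One run finds only $O(W)$ bonds of weight at most $W$ through a given edge: each round finds at most two, and late rounds with $j^4\ge W$ find none. Hence it suffices to show that a fixed bond of weight at most $W$ is found with probability $e^{-O(W)}$.

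Consider a run in which no edge of the bond is picked before the bond is found. For an active group $U$ before that time, write $x(U)=y(U)+z(U)$, where $y(U)$ is the weight in the bond. As $U$ is a proper subset of a connected side, $z(U)\ge K^{-\alpha}$. The pick of $U$ avoids the bond with probability $e^{-\mathrm{cost}(U)}$, where

$$\mathrm{cost}(U)=\ln\big(1+y(U)/z(U)\big).$$

We show that the costs in every such run sum to $O(W)$. The process cannot end without picking an edge of the bond, so conditioning round by round then gives the required probability. Note that $\sum_Uy(U)\le2W$ in each round.

In late round $j$, if $z(U)\ge y(U)$, the cost is at most $2y(U)/j^4$. Otherwise $y(U)\ge j^4/2$, and the cost is at most

$$\ln(1+K^\alpha y(U))=O\big(\sqrt{y(U)}\big)=O(y(U)/j^2).$$

So the late rounds cost $O(W)$ in total.

In the other rounds, call $U$ *exceptional* if $z(U)<L/8$. A group that is not exceptional costs at most $8y(U)/L$. An exceptional one costs at most $\ln(1+K^\alpha y(U))\le O(L)+y(U)/L$. The terms proportional to $y(U)/L$ sum to $O(W)$ over the $O(L)$ rounds. It remains to show that the number $q$ of exceptional groups is $O(W/L)$.

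These groups are distinct and form a laminar family. Let $U^\circ$ be $U$ minus its children in this family. The sets $U^\circ$ are disjoint. If $U^\circ$ is empty then $U$ has at least two children, so at least $q/2$ of these sets are nonempty. An edge leaving $U^\circ$ leaves $U$ or one of its children. Therefore

$$\frac{qL}2\le\sum_Ux(U^\circ)\le2W+2\sum_Uz(U)\le2W+\frac{qL}4,$$

and $q\le8W/L$. □

We need two more known results. Lovász's splitting theorem [15] says that the edges at a vertex of an Eulerian graph can be split off in pairs without decreasing the edge-connectivity between any two other vertices.

The local lemma [1, Lemma 5.1.1] concerns finitely many events determined by independent variables. With positive probability none of them occurs, provided there are numbers $\xi_A\in[0,1)$ with $\Pr(A)\le\xi_A\prod(1-\xi_{A'})$ for every event $A$. The product is over the other events $A'$ that share a variable with $A$.

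**Proposition 3.2.** *Let $H$ be a connected loopless graph with at most $K$ terminals such that*

(i) *$\sum_{v\in Y}\deg v\le F(\partial Y)$ for every terminal-free set $Y$;*

(ii) *every cut separating two terminals has at least $K$ edges.*

*If at most $K$ pairs $(s_i,t_i)$ of terminals with integral demands $d_i$ have a fractional routing with congestion $4L$, then they have an integral routing with congestion $O(L)$.*

**Proof.** Apply Lemma 2.1(a) to $K$ times the routing. We may then assume that it consists of simple paths of weight $1/K$ and has congestion at most $4L+1$. Put $\sigma=F(K)=K^p$ and $\ell=K^3\sigma^2$. By Lemma 2.1(b), we may assume that $H$ has at least $K\sigma$ edges.

*Nodes.* Take a closed walk that traverses every edge twice, and cut it into *stretches* with lengths in $[K\sigma,2K\sigma)$. In each stretch choose $K$ consecutive subwalks of length $\sigma$. The $i$-th is a *hub* of commodity $i$. Every edge lies in at most two stretches and at most two hubs.

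Call a vertex *big* if it is a terminal or has degree at least $\sigma$. For a big vertex $v$ put $\pi_i(v)=v$. Every other vertex $v$ chooses one stretch containing it, and $\pi_i(v)$ is the hub of commodity $i$ in that stretch. An *access path* within the stretch joins $v$ to $\pi_i(v)$. For big vertices the access path is trivial.

The nodes of the auxiliary graph $J_i$ are the values of $\pi_i$. Its edges, called *links*, will be weighted paths of $H$ joining two nodes. A path may end at any vertex of a hub.

*Connecting paths.* Fix a terminal $v_0$. Consider a vertex set that contains a node of $J_i$ and avoids $v_0$. It contains a terminal or has degree sum at least $\sigma$, so by (i) and (ii) at least $K$ edges leave it. By Menger's theorem, each node has $K$ edge-disjoint paths to $v_0$, which are trivial if the node contains $v_0$.

For each node add a new vertex, joined by $K$ edges to the starting points of these paths. The new vertices are pairwise $K$-edge-connected. Double all edges, and split off all vertices of $H$. The result is a $2K$-regular, $2K$-edge-connected graph on the nodes, whose edges are represented by paths of $H$ with congestion 2. Give each of these *connecting paths* weight $L/(2K)$. Over all commodities, they load an edge by at most $L$.

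*Links.* There are two kinds.

1. Take each routing path or connecting path of commodity $i$, and each residue modulo $\ell$. Break the path at the interior vertices whose position has that residue. Extend the parts along the access paths of the break points. The resulting links have $1/\ell$ times the weight of the path.
2. Extend each edge $uv$ of $H$ along the access paths to a link from $\pi_i(u)$ to $\pi_i(v)$, of weight $1/\ell$.

Discard loops, and shorten walks to paths. Every link has weight at least $1/(K\ell)$ and at most $2\ell$ edges.

Breaking a path replaces it by a chain of links with the same end nodes. Hence every cut of $J_i$ has weight at least $L$, and every $s_i$–$t_i$ cut has weight at least $d_i$. If $U$ is a terminal-free set of nodes and $Y=\pi_i^{-1}(U)$, the links of the second kind give $\partial Y\le\ell\,x(U)$. By (i), $|U|\le|Y|\le F(\ell\,x(U))$. Thus Lemma 3.1 applies to $J_i$.

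The routing paths and connecting paths together load each edge by at most $5L+1$. So, over all commodities, the access paths of a vertex $v$ carry weight at most $2K\deg(v)/\ell$. The vertices that chose one stretch have degree sum at most $2K\sigma^2$. Hence access paths add at most $8K^2\sigma^2/\ell\le1$ to any edge or hub. It follows that the links through any edge of $H$ have total weight at most $7L$, and so do the links ending at any hub.

*Sampling.* For each link independently, take a Poisson number of copies with mean $\gamma$ times its weight. The constants $\gamma$ and $\gamma'$ are chosen below. We define bad events $A$, each with a size $W(A)\ge L$:

- A bond of some $J_i$ receives fewer copies than its weight. The size is that weight.
- More than $\gamma'L$ copies pass through a given edge of $H$, or end at a given hub. The size is $L$.

An event $A$ depends on at most $7K\ell\,W(A)\le K^\alpha W(A)$ variables. By Lemma 3.1 and the bound on the length of links, each variable occurs in $e^{O(W)}$ events of size at most $W$. So for a large enough constant $\eta$, the numbers $\xi_A=e^{-\eta W(A)}$ sum to at most $K^{-\alpha}/2$ over the events containing any one variable. Using $1-\xi\ge e^{-2\xi}$ for $\xi\le1/2$, we obtain

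$$\xi_A\prod(1-\xi_{A'})\ge e^{-(\eta+1)W(A)} .$$

By Chernoff bounds, an event of the first kind has probability at most $e^{(1-\gamma/2)W(A)}$. An event of the second kind has probability at most $e^{(14\gamma-\gamma')L}$. With $\gamma=2\eta+4$ and $\gamma'=14\gamma+\eta+1$, the local lemma gives a sample in which no bad event occurs.

Every cut is a disjoint union of bonds, so the sample of $J_i$ contains $d_i$ edge-disjoint $s_i$–$t_i$ paths. Turn them into walks of $H$, joining consecutive links inside their common hub where necessary. An edge of $H$ is used by at most $\gamma'L$ copies of links, and by at most $\gamma'L$ connections in each of at most two hubs. The congestion is at most $3\gamma'L$. □

## 4. Rounding of general case with $k$ sources

**Proof of Theorem 1.2.** Choose $K=2^L\ge2k^2$, large enough for Sections 2 and 3, with $L=O(\log2k)$. Replace each edge $e$ by $\lceil f(e)/L\rceil$ parallel unit edges. The fractional routing now has congestion at most $L$, and it suffices to find an integral routing with congestion $O(L)$.

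We first move the sinks to $S$, as in [4]. Reversing the routing gives a single-commodity flow from the sinks to $S$. By flow integrality, each unit of demand can be sent along a path from its sink to some source, with congestion $L$. It remains to join that source to the correct one. Going back along the path and then following the original routing does this fractionally, with congestion $2L$.

We are left with at most $k^2\le K/2$ commodities, each having both ends in $S$. Call a commodity *light* if its demand is less than $K^3$, and *heavy* otherwise. We route the two classes separately and add the loads.

For each light commodity, of demand $d$, attach a new vertex to each of its ends by $d$ parallel edges. Move the commodity to these new vertices, and let the new vertices be the terminals. Their degrees sum to at most $K^4$.

For the heavy commodities, let $S$ be the set of terminals. While some component has a cut of fewer than $K$ edges separating two of its terminals, delete that cut. This happens fewer than $k$ times, so the deleted edges carry at most $2LkK\le K^3/2$ units of flow. Every heavy commodity keeps at least half of its flow. After rescaling, the congestion is at most $4L$, and each component satisfies Proposition 3.2(ii).

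In both classes we treat separately each component that contains a commodity. We reduce the degree of each nonterminal vertex $v$ to at most 3, as follows. If $\deg v\ge4$, extend each edge at $v$ by its own path on $\deg v-1$ new vertices, in place of $v$. Join every two of these paths by one edge, using each new vertex once. Routings pass to the new graph and back with no increase of congestion. In particular, the edge-connectivity between terminals is preserved.

Now contract the clusters of Section 2 and delete loops, obtaining a graph $H$. By (1), $H$ satisfies Proposition 3.2(i). In the light case $H$ has at most $F(K^4)=K^{4p}$ edges, and we apply Lemma 2.1(b). In the heavy case we apply Proposition 3.2. Either way, we get an integral routing in $H$ with congestion $O(L)$, which is at most $L^2$.

Whenever a path passes through a cluster, put a positive token at the port where it enters and a negative token at the port where it leaves. Colour both by the commodity of the path. Proposition 2.6 joins the tokens inside the clusters with congestion $O(L)$. This restores flow conservation for each commodity, and the resulting integral flows decompose into the required paths. □

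**Proof of Corollary 1.3.** Under the cut condition, Günlük's theorem [9] gives a fractional routing with $f(e)=O(c_e\log2k)$. As $c_e\ge1$, Theorem 1.2 gives the upper bound. For the lower bound, uniform demands on a bounded-degree expander with $k$ vertices can satisfy the cut condition and still need congestion $\Omega(\log k)$, even fractionally [13]. Scaling makes the data integral. □

**Proof of Corollary 1.4.** We group demands by size, as in [12]. For $j\ge0$, let class $j$ consist of the demands in $(2^{-j-1}D,\,2^{-j}D]$, and let $f_j(e)$ be their load on $e$. Scaling each of them to 1 gives a fractional routing with loads at most $2^{j+1}f_j(e)/D$. Theorem 1.2 provides one path for each. With their true sizes, these demands load $e$ by at most $C\,(2f_j(e)+2^{-j}D\log2k)$. Summing over $j$ gives the result. □

**Remark 4.1.** The proof does not give a polynomial algorithm, since it uses an optimal cover and exponentially many bad events. It would be interesting to find the routing in polynomial time, or even in the time $2^{O(k)}$ times a polynomial that suffices for the sparsest cut [10]. Also, while Corollary 1.3 is tight, we do not know the best additive term in Theorem 1.2. The integrality gaps of [2] show that it cannot be a constant.
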